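\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}[1]{\frac{\mathrm{d} #1}{\mathrm{d} t}}

\begin{document}

\begin{center}
{\LARGE Bimolecular reaction networks store only\\[1mm]
polylogarithmically many bits under fixed\\[2mm]
worst-case crosstalk}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent
{\bf Keywords}: Chemical Reaction Networks; \; Crosstalk; \; Fault Tolerance; \; Dynamical Systems
\bigskip

\noindent
{\bf Abstract}:
Chemical reaction networks can approximate arbitrary dynamics when only the intended reactions occur. One may hope that unintended reactions (crosstalk) can be corrected at a modest cost, as faults can be in electronic circuits. We prove that, for worst-case crosstalk, they cannot. We consider deterministic, well-mixed mass-action networks with $n$ species, bounded total concentration, and at most two reactants and three products per reaction. The crosstalk may involve any species and vary in time, and its strength is a fixed fraction $\delta$ of that of the designed network. Whatever the design and the encoding, at most $(\log n)^{O(1/\delta)}$ bits can be kept beyond a time of order $\log\log n$. Consequently, running $N$ independent bistable switches for a time of order $\log N$, which takes $2N$ species without crosstalk, takes $\exp(N^{\Omega(1)})$ species with it. For equilibria we find the exact order: the largest possible number of equilibria that relax in the total-concentration norm within a fixed, large enough time is $n^{\Theta(\log n)}$. Finally, below an absolute crosstalk threshold, every Lipschitz flow on a cube can still be approximated over finite times, in encoded form and up to a change of clock, with a number of species exponential in the dimension.

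\section{Introduction}
\emph{Chemical reaction networks} (CRNs) serve as a programming language for molecular systems. They can be compiled into DNA~\cite{SSW}, and they can carry out any computation~\cite{Fages}. Building on the chemical perceptron of~\cite{AJD}, Dack, Qureshi, Ouldridge and Plesa~\cite{Dack} proved that one modular architecture, the \emph{recurrent neural chemical reaction network} (RNCRN), approximates any well-behaved dynamical system. Later work treats learned bifurcations~\cite{Dack2} and responses to time-varying inputs~\cite{Briat}. In these constructions, a harder task is met by adding species.

In their discussion, the authors of~\cite{Dack} warn that molecules also interact in unintended ways, so that modularity may fail in large networks. We call such interactions \emph{crosstalk}. The corresponding worry about electronic circuits has a reassuring answer. Circuits of noisy gates can be made reliable at a logarithmic overhead~\cite{vN,Pippenger}. Memories made of $n$ unreliable components can hold a number of bits proportional to $n$~\cite{Taylor}, even when the faults are placed adversarially~\cite{CV}. Is there a similar theorem for chemistry?

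Several kinds of chemical robustness are known. A single bit can be protected by approximate majority~\cite{AAE}. Finite automata can be simulated despite perturbed rate coefficients and initial conditions~\cite{KLL}, and some functions can be computed for all values of the rate coefficients~\cite{CDL}; in these two results the list of reactions is exact. Molecular design can reduce the rates of unintended reactions~\cite{TWS}, and limits due to crosstalk have been derived for particular models of equilibrium binding~\cite{Friedlander,HMB}. Closest to our setting, Alistarh et al.~\cite{Alistarh} introduced adversarial leak reactions of bounded total rate, and solved a detection problem in their presence. These works do not determine how much the best possible network can do at a given level of crosstalk.

In this paper, we show that well-mixed bimolecular chemistry has no efficient fault-tolerance theorem for worst-case crosstalk of fixed relative strength. A network with $n$ species can then retain only polylogarithmically many bits. This bound covers every architecture, and it covers information held in oscillations or chaos as well as in equilibria. The damage is done by the simplest unintended reactions: slow spontaneous production and slow uniform decay. For uniformly stable equilibria, we determine the capacity up to a constant factor, and it is of order $\log^2 n$ bits. We also show that universal approximation, in an encoded form, survives a small constant level of crosstalk if exponentially many species are allowed.

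Section~\ref{sec:background} defines crosstalk, storage and execution. Section~\ref{sec:results} describes the two upper bounds and the ideas behind them; they are stated formally and proved in Appendices~\ref{app:erasure} and~\ref{app:count}. Section~\ref{sec:examples} presents a simple target that needs very many species, and two networks that tolerate crosstalk; the proofs are in Appendices~\ref{app:count} and~\ref{app:threshold}. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Background theory}
\label{sec:background}
We write $\|\cdot\|$ for the $\ell^1$-norm and for the induced matrix norm. Thus $\|z\|$ is the total concentration of a state $z\in\R^n_{\ge}$. Logarithms are natural unless a base is shown, and $n\ge3$ throughout.

\subsection{Chemical reaction networks (CRNs)}
We consider mass-action CRNs on species $Z_1,\ldots,Z_n$ in which every reaction has at most two reactant molecules and at most three product molecules. This class contains the shallow and deep RNCRNs of~\cite{Dack}. The possible \emph{reactant complexes} are $\varnothing$, $Z_i$ and $Z_i+Z_j$.

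\textbf{Units}. For each reactant complex, add up the rate coefficients of all the reactions that start from it. We call the largest of these sums the \emph{strength} of the CRN. A CRN is \emph{normalized} if its strength is at most $1$. We choose the unit of concentration so that the total concentration is at most $1$ during operation, and then the unit of time so that the CRN is normalized.

One reaction event changes the vector of molecular counts by at most $5$ in norm. Hence the reaction-rate equations (RREs) of a normalized CRN have the form
\begin{align}
\ddt{z}=f(z)=f_0+J_0z+B(z,z),\qquad
\|f_0\|\le5,\quad \|J_0\|\le5,\quad \|B(u,v)\|\le5\|u\|\|v\|,
\label{eq:RRE}
\end{align}
where $B$ is symmetric and bilinear. The Jacobian is $J(z)=J_0+2B(z,\cdot)$. In particular, $\|f(z)\|\le35$ for $\|z\|\le2$, and $f$ is $35$-Lipschitz on $\|z\|\le3$.

\subsection{Crosstalk}
A \emph{$\delta$-crosstalk} is a second CRN on the same species, whose rate coefficients are measurable functions of time, and whose strength never exceeds $\delta$. A solution of the combined RREs is a \emph{$\delta$-trajectory}. It is non-negative and satisfies
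\begin{align}
\ddt{z}=f(z)+e(t),\qquad \|e(t)\|\le35\delta\quad\text{whenever }\|z\|\le2.
\label{eq:crosstalk}
\end{align}
Note that $\delta$ bounds the \emph{sum} over all unintended reactions of a complex. The total unintended flux therefore does not grow with $n$. The model is a deterministic counterpart of that in~\cite{Alistarh}, except that pure catalysts are exempt from leaks there, whereas no species is exempt here.

\textbf{Storage}. A normalized CRN \emph{stores $k$ bits for time $T$ at crosstalk $\delta$} if there is a set $P$ of at least $2^k$ initial states with two properties. Firstly, every $\delta$-trajectory from $P$ has $\|z(t)\|\le1$ on $[0,T]$. Secondly, any two $\delta$-trajectories from different states of $P$ differ at time $T$. This is the least that a reader who does not know the crosstalk needs in order to recover the initial state.

\textbf{Execution}. A \emph{target} is a system
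\begin{align}
\ddt{\bar x}=F(\bar x),\qquad \bar x(0)=a\in[0,1]^N,
\label{eq:target}
\end{align}
for which the cube is forward invariant, and $F$ is bounded by $1$ and $1$-Lipschitz in the maximum norm $|\cdot|_\infty$. Any Lipschitz flow on the cube takes this form after time is rescaled.

A normalized CRN \emph{executes} the target on $[0,T]$ \emph{with accuracy $\varepsilon$ at crosstalk $\delta$} if there are maps $\mathrm{enc}:[0,1]^N\to\R^n_\ge$ and $\mathrm{dec}:\R^n_\ge\to\R^N$ with the following property. For every $a$ and every $\delta$-trajectory from $\mathrm{enc}(a)$, there is a continuous non-decreasing clock $\tau$ from some interval $[0,t_*]$ onto $[0,T]$, with $\tau(t)\le t$, such that
\begin{align*}
\|z(t)\|\le1,\qquad |\mathrm{dec}(z(t))-\bar x(\tau(t))|_\infty\le\varepsilon\qquad\text{for all }t\in[0,t_*].
\end{align*}
For an RNCRN, $\mathrm{dec}$ reads the executive species. We allow arbitrary maps and an arbitrary slow-down, so that our lower bound applies to every error-correcting code.

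\section{Memory of chemical reaction networks under crosstalk}
\label{sec:results}
\textbf{Main result: Polylogarithmic memory.}
There is an absolute constant $C$ such that, if a normalized CRN with $n$ species stores $k$ bits at crosstalk $\delta\le1$ for a time $T\ge C\delta^{-1}\log(C\delta^{-1}\log n)$, then
\begin{align}
k\le\left(C\delta^{-1}\log n\right)^{C/\delta}.
\label{eq:main}
\end{align}
To prove this bound, we show that any large family of initial states has many members that are driven close to one common state by a single leak
\begin{align}
\varnothing\xrightarrow{\ \delta\bar z_i(t)\ }Z_i,\qquad Z_i\xrightarrow{\ \delta\ }\varnothing,\qquad i=1,\ldots,n.
\label{eq:leak}
\end{align}
Here $\bar z(t)$ is an average of the intended trajectories. This leak does not observe the system and does not depend on the stored message. If the messages are equilibria, its rate coefficients are constant.

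The argument has two steps. Firstly, we pass to a sub-family of states that cannot be told apart by inspecting polylogarithmically many random molecules. This costs only polylogarithmically many bits.

Secondly, we trace one molecule back through the collisions that produced it. Over a time $T$ it has exponentially many ancestors, which is why a CRN can outgrow a leak. However, its identity carries only about $\log n$ bits. We show that, on the sub-family, the influences of all its ancestors add up to $O(\log n)$. The leak cuts each line of descent at rate $\delta$, so the influence that survives is $O(e^{-\delta T}\log n)$. This is small once $T$ is of order $\delta^{-1}\log\log n$. At that time the number of ancestors is still polylogarithmic, as the first step requires.

\textbf{Sharp bound for equilibria.}
We call an equilibrium $p\in\R^n_\ge$ with $\|p\|\le1$ \emph{$\Gamma$-stable} if
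\begin{align}
\|e^{tJ(p)}\|\le\Gamma e^{-t/\Gamma}\qquad\text{for all }t\ge0.
\label{eq:stable}
\end{align}
In words, any small contamination is cleared on the time-scale $\Gamma$. This condition does not mention an adversary. It holds, with $\Gamma=O(\gamma^2)$, whenever the linear response to leaks has gain at most $\gamma$; see the Remark in Appendix~\ref{app:count}.

Independent switches give a CRN exponentially many linearly stable equilibria. In contrast, we prove that a normalized CRN has at most
\begin{align}
\exp\left(C\,\Gamma^8\log^2n\right)
\label{eq:count}
\end{align}
$\Gamma$-stable equilibria. The order $\log^2n$ is attained for every fixed $\Gamma\ge56$. To prove~(\ref{eq:count}), we construct one polynomial map, depending only on the CRN and $\Gamma$, that identifies each $\Gamma$-stable equilibrium from a suitable sample of $O(\Gamma^8\log n)$ of its molecules.

\section{Examples}
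\label{sec:examples}

\subsection{Independent switches}
Let us consider the target made of $N$ uncoupled bistable switches,
\begin{align}
\ddt{\bar x_i}=\bar x_i(1-\bar x_i)(2\bar x_i-1),\qquad i=1,\ldots,N.
\label{eq:switches}
\end{align}
Without crosstalk, it is reproduced exactly by the $2N$ RREs
\begin{align*}
\ddt{x_i}=-x_i+3y_i-2x_iy_i,\qquad \ddt{y_i}=-2y_i+6x_iy_i-4y_i^2,\qquad y_i(0)=x_i(0)^2,
\end{align*}
which preserve the relation $y_i=x_i^2$ and can be normalized by a change of units.

Now fix any $\delta\in(0,1]$. Every CRN that executes~(\ref{eq:switches}) at crosstalk $\delta$, with accuracy below $1/2$ and for a time $T\ge C\delta^{-1}\log(CN/\delta)$, has at least $\exp((\delta/C)N^{\delta/C})$ species; see Theorem~\ref{thm:threshold}(ii). Hence no compiler can protect CRNs against a fixed level of worst-case crosstalk, over such times, at a polynomial or quasi-polynomial cost in species.

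\subsection{Multi-stability}
\label{sec:subspace}
A competition that one species wins stores only $\log_2n$ bits. To do better, label $4^d$ species $Y_a$ by vectors $a=(a',a'')\in\mathbb{F}_2^d\times\mathbb{F}_2^d$. Let $W_{ab}\in\{0,1\}$ be the value of the symplectic form $a'\cdot b''+a''\cdot b'$. For every $a$, and every ordered pair $(a,b)$, take the reactions
\begin{align}
Y_a\xrightarrow{1}2Y_a,\qquad
Y_a+Y_b\xrightarrow{2+4W_{ab}}Y_b,\qquad
Y_a+Y_b\xrightarrow{1}Y_a+Y_b+Y_{a+b}.
\label{eq:subspace}
\end{align}
Each symmetric $d\times d$ binary matrix $M$ defines a subspace $H_M=\{(x,Mx)\}$ on which the form vanishes. Such subspaces are familiar from quantum stabilizer codes~\cite{CRSS}.

The uniform mixture of the species in $H_M$ is an equilibrium. Any other species conflicts with half of this mixture, and is removed by the second reaction. Any imbalance within $H_M$ is smoothed out by the third reaction. Both repairs proceed at rates independent of $d$. After normalization, the network therefore stores $d(d+1)/2\approx(\log_2n)^2/8$ bits for all time, at a level of crosstalk that does not depend on $n$; see Theorem~\ref{thm:count}(ii).

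\subsection{Arbitrary dynamics}
Let $V$ be a finite set, and let $\sigma:V\to V$ have no cycle of length one or two. Consider
\begin{align}
Y_a\xrightarrow{1}2Y_a,\qquad Y_a+Y_b\xrightarrow{c_{ab}}Y_b,\qquad Y_a\xrightarrow{\eta}Y_a+Y_{\sigma(a)},\qquad a,b\in V,
\label{eq:relay}
\end{align}
where $c_{aa}=1$, $c_{ab}=0$ if $a=\sigma(b)$, and $c_{ab}=4$ otherwise. Each species inhibits every other species except its successor, which it seeds. This mechanism is a seeded form of winnerless competition~\cite{AZR}.

We prove that, for a small absolute constant $\eta$, the dominant species follows the orbit of $\sigma$, at a level of crosstalk independent of $V$ and $\sigma$. Taking $\sigma$ to be an Euler step on a grid, we can execute any target~(\ref{eq:target}) below an absolute threshold $\delta_0$, using $\exp(O(N(T+\log(2/\varepsilon))))$ species; see Theorem~\ref{thm:threshold}(i). In particular, for fixed $\delta\le\delta_0$ and $\varepsilon<1/2$, and with $T$ a large multiple of $\log N$, the least number of species that execute~(\ref{eq:switches}) is $\exp(N^{\Theta(1)})$.

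\section{Discussion}
\label{sec:discussion}
We have shown that worst-case crosstalk of a fixed, small strength leaves bimolecular CRNs universal, in an encoded sense, but prevents them from scaling. Within this model, the loss of modularity anticipated in~\cite{Dack} occurs for every architecture. The contrast with electronics has a simple source. In a circuit, wires decide which components meet. In a well-mixed solution, a molecule meets random partners at a bounded rate, and so it must be corrected by a substantial fraction of the whole solution.

The hypotheses indicate how the bound can be avoided. One may improve specificity as the network grows, use species that cannot leak or decay, or separate components in space. One may also write information on polymers, for which $n$ is exponential in the polymer length. The first option has a price: by~(\ref{eq:count}), holding $k$ bits in $\Gamma$-stable equilibria of polynomially many species forces $\Gamma\ge k^{1/8-o(1)}$.

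Our results are asymptotic. The constants have not been optimized, and the exponent $C/\delta$ makes~(\ref{eq:main}) uninformative for networks of the sizes built so far. The bound concerns the worst admissible crosstalk, and says nothing about randomly chosen crosstalk. We also leave one gap. For small fixed $\delta$, the capacity of a general memory lies between order $\log^2n$ and $(\log n)^{O(1/\delta)}$, and we have proved that the exponent is $2$ only for $\Gamma$-stable equilibria.

\appendix

\section{Appendix: Erasure theorem}
\label{app:erasure}
Auxiliary symbols are local to each appendix.

\begin{theorem}[\textbf{Erasure by a weak leak}]
\label{thm:erasure}
There is an absolute constant $C$ such that the following holds for every normalized CRN with $n$ species and every $\delta\in(0,1]$.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{One leak merges many states}. Let $\varepsilon\in(0,1]$ and $T\ge\delta^{-1}\log(C\varepsilon^{-1}\log n)$. Let $P$ be a finite non-empty set of initial states whose crosstalk-free trajectories $z^p$ satisfy $\|z^p(t)\|\le1$ on $[0,T]$. Then there is a convex combination $\bar z(t)$ of these trajectories such that, for at least $|P|\exp(-e^{CT})$ states $p\in P$, the solution of
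\begin{align}
\ddt{z}=f(z)+\delta(\bar z(t)-z),\qquad z(0)=p,
\label{eq:nudged}
\end{align}
exists on $[0,T]$ and satisfies $\|z(T)-\bar z(T)\|\le\varepsilon$.
\item[\textbf{\emph{(ii)}}] \textbf{Capacity}. If the CRN stores $k$ bits at crosstalk $\delta$ for a time $T\ge C\delta^{-1}\log(C\delta^{-1}\log n)$, then $k\le(C\delta^{-1}\log n)^{C/\delta}$.
\end{enumerate}
\end{theorem}

Below, $c$ denotes absolute constants that may change from line to line and do not depend on $C$. Let $\Omega=\{0,1,\ldots,n\}$, and let $\Delta$ be the set of probability vectors on $\Omega$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

\subsection{Indistinguishable states}
The first lemma is a version of the known pinning argument~\cite{Montanari,RT}.

\begin{lemma}
\label{lem:pin}
Let $P\subset\Delta$ be finite and non-empty, and let $s\ge2$ be an integer. There is a probability measure $\pi$ on $P$, with mean $\bar p$, such that
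\begin{align*}
\left\|\E_{p\sim\pi}\,p^{\otimes s}-\bar p^{\otimes s}\right\|\le\frac1s,\qquad
\max_{p\in P}\pi(p)\le\frac{\exp(cs^4\log^2n)}{|P|}.
\end{align*}
\end{lemma}

\begin{proof}
Draw $p$ uniformly from $P$, and then draw $X_1,X_2,\ldots$ independently from $p$. This sequence is stationary, so the numbers $H_i=H(X_{i+1}\mid X_1,\ldots,X_i)\in[0,\log(n+1)]$ are non-increasing. Put $\ell=\lceil32s^3\log(n+1)\rceil$. For some $i\in\{0,s,\ldots,(\ell-1)s\}$ we have $H_i-H_{i+s}\le\log(n+1)/\ell$.

Let $\pi$ be the conditional law of $p$ given $X_1,\ldots,X_i$. By the chain rule,
\begin{align*}
\E\,\mathrm{KL}\left(\E_\pi p^{\otimes s}\,\middle\|\,\bar p^{\otimes s}\right)=\sum_{j=0}^{s-1}(H_i-H_{i+j})\le\frac1{32s^2}.
\end{align*}
By Pinsker's inequality, the expected $\ell^1$-distance is at most $1/(4s)$. The first conclusion therefore fails with probability at most $1/4$. Also,
\begin{align*}
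\E\max_p\pi(p)=\sum_{x\in\Omega^i}\max_{p\in P}\frac{p^{\otimes i}(x)}{|P|}\le\frac{(n+1)^i}{|P|}.
\end{align*}
Hence $\max_p\pi(p)\le2(n+1)^{\ell s}/|P|$ with probability at least $1/2$. Some outcome satisfies both conclusions.
\end{proof}

\subsection{Total influence of the ancestors}
An \emph{$L$-input channel} is a map $G:\Delta^L\to\Delta$ of the form
\begin{align*}
G(q_1,\ldots,q_L)=\sum_{x\in\Omega^L}q_1(x_1)\cdots q_L(x_L)\,G_x,\qquad G_x\in\Delta.
\end{align*}
We abbreviate $G(q,\ldots,q)$ to $G(q)$. The point of the next lemma is that its bound does not depend on $L$.

\begin{lemma}
\label{lem:influence}
Let $G$ be an $L$-input channel, let $q\in\Delta$, and let $b\ge\max(L,2)$ be an integer. Let $S_1,\ldots,S_L$ be independent lists, each of $b$ independent samples from $q$. For $U\subset\{1,\ldots,L\}$, let $\nu_U$ be the value of $G$ with the empirical distribution of $S_v$ in each input $v\in U$, and with $q$ in the other inputs. Then there are numbers $\iota_v\ge0$ such that
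\begin{align*}
\sum_{v=1}^L\iota_v\le1+6\log(n+1),\qquad
\E\|\nu_U-G(q)\|\le\sum_{v\in U}\iota_v\quad\text{for every }U.
\end{align*}
\end{lemma}

\begin{proof}
Let $\nu=\nu_{\{1,\ldots,L\}}$, let $\E_v$ denote averaging over $S_v$ alone, and set $\iota_v=\E\|\nu-\E_v\nu\|$. By multilinearity, $\nu_U$ is the conditional expectation of $\nu$ given $(S_v)_{v\in U}$. For $v\in U$, the difference $\nu_U-\nu_{U\setminus\{v\}}$ is the same conditional expectation of $\nu-\E_v\nu$. Its expected norm is thus at most $\iota_v$, and the second inequality follows by telescoping.

For the first inequality, draw independent uniform indices $K_v\in\{1,\ldots,b\}$. Let $x_v$ be entry $K_v$ of $S_v$, and draw $Y$ from $G_x$. The indices are independent given $S=(S_1,\ldots,S_L)$, so
\begin{align}
\sum_vI(Y;K_v\mid S)\le I(Y;K_1,\ldots,K_L\mid S)\le\log(n+1).
\label{eq:budget}
\end{align}
Fix $v$, and condition on all the lists other than $S_v$. Let $w_j$ be the law of $Y$ given $S$ and $K_v=j$. It depends on $S_v$ only through entry $j$. Hence $w_1,\ldots,w_b$ are independent and identically distributed, and their average is $\nu$. Let $a_y$ and $V_y$ be the mean and the variance of $\sqrt{w_1(y)}$.

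Relative entropy dominates the squared Hellinger distance. Moreover, a mean-square deviation from any number is at least the empirical variance. Therefore
\begin{align*}
\E_v\frac1b\sum_j\mathrm{KL}(w_j\|\nu)
\ge\sum_y\E_v\frac1b\sum_j\left(\sqrt{w_j(y)}-\sqrt{\nu(y)}\right)^2
\ge\left(1-\frac1b\right)\sum_yV_y.
\end{align*}
Averaging over the other lists gives $\E\sum_yV_y\le2I(Y;K_v\mid S)$.

Next, write $\sqrt{w_j(y)}=a_y+\xi_j$. Then
\begin{align*}
\nu(y)-\E_v\nu(y)=\frac{2a_y}b\sum_j\xi_j+\frac1b\sum_j(\xi_j^2-V_y),
\end{align*}
and so $\E_v|\nu(y)-\E_v\nu(y)|\le2a_y\sqrt{V_y/b}+2V_y\le a_y^2/b+3V_y$. Since $\sum_ya_y^2\le1$, we obtain $\iota_v\le1/b+6I(Y;K_v\mid S)$. Now sum over $v$ and use~(\ref{eq:budget}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erasure}}
We use the classical expansion of a kinetic equation over random trees~\cite{Wild,MSS}. The added term in~(\ref{eq:nudged}) has the form known as nudging in data assimilation~\cite{AOT}.

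\begin{proof}
\textbf{(i) One leak merges many states}. We take $C\ge160$, so that $T\ge1$ and
\begin{align}
e^{-T}\le e^{-\delta T}\le\frac{\varepsilon}{160\log n}.
\label{eq:Tlarge}
\end{align}
Identify $\mathbb{D}=\{w\in\R^n_\ge:\|w\|\le2\}$ with $\Delta$ by the affine map $w\mapsto q=(1-\|w\|/2,\,w/2)$. Coordinate $0$ plays the role of a solvent. Distances in $\mathbb{D}$ are at most twice the corresponding distances in $\Delta$.

Put $b=\lceil e^{C_1T}\rceil$ and $s=b^2$, where $C_1$ is a large absolute constant. Apply Lemma~\ref{lem:pin} to obtain $\pi$ and $\bar p$, and set $\bar z=\E_\pi z^p$. Let $r(t)$ be the crosstalk-free trajectory from $\bar p$, and let $m(t)=\|r(t)\|$. Let $T_1\le T$ be the largest time such that $m\le3/2$ on $[0,T_1]$. The constants $c$ in Steps 1--4 do not depend on $C_1$.

\emph{Step 1: A conservative modification}. For $t\le T_1$ and $w\in\mathbb{D}$, define
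\begin{align}
g(t,w)=\frac{2-\|w\|}{2-m(t)}f(w),\qquad\text{so that}\qquad
\|g(t,w)-f(w)\|\le70\,\bigl|\|w\|-m(t)\bigr|.
\label{eq:modified}
\end{align}
In particular, $r$ also solves $\mathrm{d}w/\mathrm{d}t=g(t,w)$.

For $j,k\in\Omega$, put $\varphi_{jk}=f_0+2J_0u_j+4B(u_j,u_k)$, where $u_1,\ldots,u_n$ are the unit vectors of $\R^n$ and $u_0=0$. Then $f(w)=\sum_{j,k}q_jq_k\varphi_{jk}$ and $\|\varphi_{jk}\|\le35$. A reaction consumes only its reactants, so entry $i$ of $\varphi_{jk}$ is non-negative unless $i\in\{j,k\}$. Append to $\varphi_{jk}$ a $0$th entry that makes its entries sum to zero. With $\Lambda=210$, and with $\mathbf{e}_j$ the vertices of $\Delta$, the vector
\begin{align*}
\frac{\mathbf{e}_j+\mathbf{e}_k+\mathbf{e}_l}3+\frac{\mathbf{1}_{\{l=0\}}}{\Lambda(2-m(t))}\,\varphi_{jk}
\end{align*}
lies in $\Delta$. Indeed, the second term has entries of size at most $1/3$, and these can be negative only at $j$, $k$ or $l$. These vectors define a $3$-input channel $Q_t$. In the coordinates $q$, the vector field $g$ equals $\Lambda(Q_t(q,q,q)-q)$.

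\emph{Step 2: Trees}. For $\kappa\in\{0,\delta\}$ and $p\in\mathbb{D}$, let $y^{p,\kappa}$ solve
\begin{align}
\ddt{y}=g(t,y)+\kappa(r(t)-y),\qquad y(0)=p.
\label{eq:y}
\end{align}
Fix $t\le T_1$. Grow a random tree backwards from a root at time $t$ to time $0$, each line splitting into three at rate $\Lambda$. Its number of leaves $L$ has mean $e^{2\Lambda t}$. Placing the channel $Q_{t'}$ at each split, where $t'$ is the time of that split, produces an $L$-input channel $G$.

Independently, put marks on the lines at rate $\kappa$. Let $U$ be the set of leaves whose path to the root has no mark. Write $G_U(p)$ for the value of $G$ with $p$ in the inputs belonging to $U$, and with $\bar p$ in the others. We claim that
\begin{align}
r(t)=\E\,G(\bar p),\qquad y^{p,\kappa}(t)=\E\,G_U(p).
\label{eq:tree}
\end{align}
Denote the right-hand sides by $\tilde r(t)$ and $\tilde y(t)$; both lie in $\Delta$. Conditioning on the first split or mark below the root gives
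\begin{align*}
\tilde y(t)=e^{-(\Lambda+\kappa)t}p+\int_0^te^{-(\Lambda+\kappa)(t-t')}\left[\Lambda Q_{t'}(\tilde y(t'),\tilde y(t'),\tilde y(t'))+\kappa\tilde r(t')\right]\mathrm{d}t'.
\end{align*}
For $\kappa=0$ and $p=\bar p$, uniqueness of solutions gives $\tilde r=r$. The equation is then the integral form of~(\ref{eq:y}), which proves~(\ref{eq:tree}). In particular, $y^{p,\kappa}$ stays in $\mathbb{D}$.

\emph{Step 3: Three estimates}. Trees with $L>b$ have probability at most $e^{2\Lambda T}/b$, so they contribute at most $e^{cT}/b$ to each estimate below. Fix a marked tree with $L\le b$.

The $0$th entry of $G_U(p)-G(\bar p)$ has the form $\int\psi\,\mathrm{d}p^{\otimes|U|}$, where $|\psi|\le1$ and $\int\psi\,\mathrm{d}\bar p^{\otimes|U|}=0$. Its square is the integral of $\psi\otimes\psi$ against $p^{\otimes2|U|}$. Since $2|U|\le s$, Lemma~\ref{lem:pin} bounds the $\pi$-mean of this square by $1/s=1/b^2$. Averaging over the marked trees gives
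\begin{align}
\E_\pi\bigl|\|y^{p,\kappa}(t)\|-m(t)\bigr|\le e^{cT}/b.
\label{eq:est1}
\end{align}
Lemma~\ref{lem:pin} also gives $\|\E_\pi G(p)-G(\bar p)\|\le1/s$, and hence
\begin{align}
\|\E_\pi y^{p,0}(t)-r(t)\|\le e^{cT}/b.
\label{eq:est2}
\end{align}

For the third estimate, replace $p$, in each input belonging to $U$, by an independent empirical distribution of $b$ samples from $p$. By Jensen's inequality, the expected distance to $G(\bar p)$ is then at least $\|G_U(p)-G(\bar p)\|$. This distance lies in $[0,2]$ and is a function of at most $s$ samples. After averaging over $\pi$, Lemma~\ref{lem:pin} lets us draw these samples from $\bar p$ instead, at a cost of $2/s$. Lemma~\ref{lem:influence}, with $q=\bar p$, now gives
\begin{align*}
\E_\pi\|G_U(p)-G(\bar p)\|\le\sum_{v\in U}\iota_v+\frac2s.
\end{align*}
The numbers $\iota_v$ depend on the tree, but not on the marks. Given the tree, and with $\kappa=\delta$, each leaf lies in $U$ with probability $e^{-\delta t}$. Since $2(1+6\log(n+1))\le20\log n$, we obtain, in the norm of $\mathbb{D}$,
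\begin{align}
\E_\pi\|y^{p,\delta}(t)-r(t)\|\le20e^{-\delta t}\log n+e^{cT}/b.
\label{eq:est3}
\end{align}

\emph{Step 4: Removing the modification}. Put
\begin{align*}
R_\kappa(p)=\int_0^{T_1}\|g(t,y^{p,\kappa})-f(y^{p,\kappa})\|\,\mathrm{d}t.
\end{align*}
By~(\ref{eq:modified}) and~(\ref{eq:est1}), $\E_\pi R_\kappa\le e^{cT}/b$. Gr\"onwall's inequality gives $\|z^p-y^{p,0}\|\le e^{35T}R_0(p)$ on $[0,T_1]$. Together with~(\ref{eq:est2}), this yields
\begin{align*}
\theta:=\max_{t\le T_1}\|\bar z(t)-r(t)\|\le e^{cT}/b.
\end{align*}
For large $C_1$ we have $\theta<1/2$. Since $\|\bar z\|\le1$, it follows that $m(T_1)<3/2$, and so $T_1=T$.

Let $z$ solve~(\ref{eq:nudged}). As long as $\|z\|\le3$, Gr\"onwall's inequality gives
\begin{align*}
\|z-y^{p,\delta}\|\le\zeta(p):=e^{36T}(R_\delta(p)+T\theta).
\end{align*}
If $\zeta(p)<1$, then $\|z\|$ cannot reach $3$, so $z$ exists and obeys this bound on all of $[0,T]$. By~(\ref{eq:est3}) and~(\ref{eq:Tlarge}), for large $C_1$,
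\begin{align*}
\E_\pi\left[\zeta(p)+\|y^{p,\delta}(T)-r(T)\|+\theta\right]\le\frac\varepsilon8+\frac{e^{cT}}b\le\frac\varepsilon4.
\end{align*}
Thus the bracket is at most $\varepsilon/2$ on a set of $\pi$-measure at least $1/2$. Every $p$ in this set has the required property. By Lemma~\ref{lem:pin}, the set has at least $\frac12|P|\exp(-cs^4\log^2n)$ elements. Since $\log n\le e^T$, this number is at least $|P|\exp(-e^{CT})$ once $C$ is large compared with $C_1$.

\medskip
\textbf{(ii) Capacity}. Let $C_0$ be the constant from part (i). Put $\varepsilon=\delta/72$ and $T_0=\delta^{-1}\log(C_0\varepsilon^{-1}\log n)$. For large $C$ we have $T\ge T_0+1$.

Suppose that $2^k>\exp(e^{C_0T_0})$. The leak~(\ref{eq:leak}) has strength at most $\delta$. Hence part (i) gives two $\delta$-trajectories $z$ and $z'$, from different stored states, whose difference $d=z(T_0)-z'(T_0)$ satisfies $\|d\|\le2\varepsilon$. Continue them for one unit of time by
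\begin{align*}
\ddt{z}=f(z)+u_+,\qquad \ddt{z'}=f(z')+u_-,\qquad u=-d-f(z)+f(z'),
\end{align*}
where $u_\pm$ are the positive and negative parts of $u$. Then $z-z'$ decreases linearly from $d$ to $0$. While both states have norm at most $2$, we have $\|u\|\le36\|d\|\le\delta$. The terms $u_\pm$ then come from reactions $\varnothing\to Z_i$ of strength at most $\delta$. Both solutions are thus $\delta$-trajectories, and by the definition of storage their norms stay at most $1$.

The two trajectories meet at time $T_0+1$. Continued without crosstalk, they agree at time $T$, which is a contradiction. Hence $k\le e^{C_0T_0}/\log2$, which gives the claim for large $C$. Enlarging $C$ preserves part (i).
\end{proof}

\section{Appendix: Number of uniformly stable equilibria}
\label{app:count}

\begin{theorem}[\textbf{Quasi-polynomial multi-stability}]
\label{thm:count}
There are absolute constants $C$ and $\delta_0>0$ such that the following holds.
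\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{Upper bound}. For every $\Gamma\ge1$, a normalized CRN with $n$ species has at most $\exp(C\Gamma^8\log^2n)$ $\Gamma$-stable equilibria.
\item[\textbf{\emph{(ii)}}] \textbf{Lower bound}. Let $n\ge4$ and $d=\lfloor\log_4n\rfloor$. There is a normalized CRN with $n$ species and at least $2^{d(d+1)/2}$ equilibria that are $56$-stable. It stores $d(d+1)/2$ bits at crosstalk $\delta_0$ for every time $T$.
\end{enumerate}
\end{theorem}

Describing a state by a short random sample is Maurey's method~\cite{Pisier}, which also gives quasi-polynomial bounds for games~\cite{LMM}. Here the sample is in general far from the equilibrium in norm, and is not an approximate equilibrium. We therefore first construct a map that decodes it.

\begin{proof}
\textbf{(i) Upper bound}. We work in $\mathbb{C}^n$ with the $\ell^1$-norm, where~(\ref{eq:RRE}) and~(\ref{eq:stable}) still hold. Put
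\begin{align*}
\rho=\frac1{2000\Gamma^2},\qquad m=\left\lceil\frac{2\Gamma}\rho\log(8\Gamma)\right\rceil,
\end{align*}
and define the matrix polynomials
\begin{align*}
A(x)=-\rho\sum_{k=0}^{m-1}(I+\rho J(x))^k,\qquad R(x)=I-A(x)J(x)=(I+\rho J(x))^m.
\end{align*}
Let $p$ be a $\Gamma$-stable equilibrium, and let $\|x-p\|\le\rho$.

\emph{Step 1: An approximate inverse}. The norm
\begin{align}
|v|=\sup_{t\ge0}e^{t/\Gamma}\|e^{tJ(p)}v\|
\label{eq:adapted}
\end{align}
satisfies $\|v\|\le|v|\le\Gamma\|v\|$ and $|e^{tJ(p)}v|\le e^{-t/\Gamma}|v|$. Since $\|J(p)\|\le15$ and $\|J(x)-J(p)\|\le10\rho$, we have $\|I+\rho J(x)-e^{\rho J(p)}\|\le235\rho^2$. In the norm~(\ref{eq:adapted}), the matrix $I+\rho J(x)$ thus has norm at most
\begin{align*}
e^{-\rho/\Gamma}+235\Gamma\rho^2\le1-\frac{\rho}{2\Gamma}.
\end{align*}
It follows that $\|R(x)\|\le1/8$ and $\|A(x)\|\le2\Gamma^2$.

\emph{Step 2: A polynomial decoder}. Consider the map
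\begin{align*}
\Psi(h)=h-A(x)f(x+h)=-A(x)f(x)+R(x)h-A(x)B(h,h).
\end{align*}
On the ball $\|h\|\le6\rho$, its Lipschitz constant is at most $1/8+120\Gamma^2\rho\le1/4$, and it fixes $p-x$. Hence $\|\Psi(h)\|\le\rho+7\rho/4<3\rho$ on this ball. If $x$ is itself an equilibrium, then $\Psi$ also fixes $0$, and so $x=p$. Thus distinct $\Gamma$-stable equilibria are more than $\rho$ apart.

For complex $\lambda$ with $|\lambda|\le2$, the map $\lambda\Psi$ is a $\frac12$-contraction of the ball into itself. Its fixed point $h(\lambda)$ is a uniform limit of polynomials in $\lambda$, and so is holomorphic for $|\lambda|<2$. We have $h(0)=0$ and $h(1)=p-x$. Write $h(\lambda)=\sum_{k\ge1}h_k(x)\lambda^k$. Cauchy's estimate gives $\|h_k(x)\|\le6\rho\,2^{-k}$, and comparing coefficients gives
\begin{align*}
h_1=-Af,\qquad h_{k+1}=Rh_k-A\sum_{i=1}^{k-1}B(h_i,h_{k-i}).
\end{align*}
This recursion does not involve $p$. By induction, $h_k$ is a polynomial in $x$ of degree at most $k(m+1)$.

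Let $K=\lceil\log_2(36n)\rceil$ and $\Phi(x)=x+\sum_{k\le K}h_k(x)$. This one polynomial map has degree at most $D=K(m+1)$, and for \emph{every} $\Gamma$-stable equilibrium $p$ it satisfies
\begin{align}
\|\Phi(x)-p\|\le\frac\rho{6n}\qquad\text{for all }x\in\mathbb{C}^n\text{ with }\|x-p\|\le\rho.
\label{eq:decoder}
\end{align}

\emph{Step 3: Sampling}. Let $s=\lceil16e^3D/\rho^2\rceil$. Draw $s$ independent vectors, each equal to the $i$th unit vector with probability $p_i$, and to $0$ with probability $1-\|p\|$. Let $\hat p$ be their average. Then $\hat p-p=s^{-1}\sum_{j=1}^s\xi_j$, where the $\xi_j$ are independent, have mean zero, and satisfy $\|\xi_j\|\le2$.

Let $\phi$ be a scalar polynomial of degree at most $D$, with $|\phi(v)|\le1$ for all complex $v$ such that $\|v\|\le\rho$. We claim that
\begin{align}
\E|\phi(\hat p-p)|\le2.
\label{eq:sample}
\end{align}
By Cauchy's estimate, each homogeneous part $\phi_k$ is bounded by $1$ on the same ball. By polarization, for $k\ge1$, its symmetric $k$-linear form has norm at most $(k^k/k!)\rho^{-k}\le(e/\rho)^k$.

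Expand $\E|\phi_k(\hat p-p)|^2$ as a sum over tuples of $2k$ indices from $\{1,\ldots,s\}$. A term vanishes if some index occurs exactly once. The remaining tuples use at most $k$ distinct indices, so there are at most $\binom sk k^{2k}\le(esk)^k$ of them. Hence
\begin{align*}
\E|\phi_k(\hat p-p)|^2\le\frac{(esk)^k}{s^{2k}}\left(\frac{2e}\rho\right)^{2k}=\left(\frac{4e^3k}{\rho^2s}\right)^k\le4^{-k}.
\end{align*}
Taking square roots and summing over $k\ge0$ proves~(\ref{eq:sample}).

By~(\ref{eq:decoder}), we may apply~(\ref{eq:sample}) to each coordinate of $v\mapsto(6n/\rho)(\Phi(p+v)-p)$. This gives $\E\|\Phi(\hat p)-p\|\le\rho/3$, so some sample satisfies $\|\Phi(\hat p)-p\|\le\rho/3$. The equilibria are more than $\rho$ apart, so no sample serves two of them. There are $(n+1)^s$ samples, and $s=O(\Gamma^7\log(8\Gamma)\log n)$. This proves (i).

\medskip
\textbf{(ii) Lower bound}. The RREs of~(\ref{eq:subspace}) are
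\begin{align*}
\ddt{y_a}=y_a\Bigl(1-2\sum_by_b-4(Wy)_a\Bigr)+(y*y)_a,
\end{align*}
where $*$ denotes convolution on $\mathbb{F}_2^{2d}$. Let $H=H_M$ be as in Section~\ref{sec:subspace}, and let $u$ be the uniform probability vector on $H$. The symplectic form is non-degenerate and vanishes on the $d$-dimensional space $H$. Thus $H$ is its own orthogonal complement. Consequently, $(Wu)_a=0$ for $a\in H$, and $(Wu)_a=1/2$ for $a\notin H$. Since $u*u=u$, the state $u$ is an equilibrium.

Split a perturbation as $v+w$, with $v$ supported on $H$ and $w$ supported off $H$. Then $u*v=(\sum_bv_b)u$, the vector $u*w$ is supported off $H$, and $Wv$ vanishes on $H$. The linearized equations are therefore
\begin{align*}
\ddt{w}=-3w+2\,u*w,\qquad
\ddt{v_a}=-v_a-u_a\Bigl(2\sum_bw_b+4(Ww)_a\Bigr)\quad(a\in H).
\end{align*}
The first gives $\|w(t)\|\le e^{-t}\|w(0)\|$. The forcing term in the second has norm at most $6\|w\|$. Hence the linearized flow has norm at most $(1+6t)e^{-t}\le12e^{-t/2}$.

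Set $z=y/2$, which gives a CRN of strength at most $28$, and divide all its rate coefficients by $28$. Let each of the remaining $n-4^d$ species decay at rate $1$. The resulting CRN is normalized. The $2^{d(d+1)/2}$ states $p=u/2$ are $56$-stable, have norm $1/2$, and are at least $1/2$ apart.

Finally, let $z$ be a $\delta$-trajectory from such a $p$, and use the norm~(\ref{eq:adapted}) with $\Gamma=56$. While $\|z\|\le2$, equations~(\ref{eq:RRE}) and~(\ref{eq:crosstalk}) give, for almost every $t$,
\begin{align*}
\ddt{}|z-p|\le-\frac{|z-p|}\Gamma+\Gamma\left(5|z-p|^2+35\delta\right).
\end{align*}
If $\delta<1/(700\Gamma^4)$, the right-hand side is negative at $|z-p|=1/(10\Gamma^2)$. The trajectory then stays within this distance of $p$ for all time, which proves the storage claim.
\end{proof}

\noindent
\textbf{Remark}. Let $J=J(p)$ for an equilibrium with $\|p\|\le1$. Suppose that the solution of $\mathrm{d}y/\mathrm{d}t=Jy+\ell(t)$, $y(0)=0$, satisfies $\sup\|y\|\le\gamma\sup\|\ell\|$ for every leak $\ell(t)\ge0$, where $\gamma\ge1$. Then $p$ is $64e\gamma^2$-stable. Indeed, signed inputs have gain at most $2\gamma$. For $\|v\|=1$, the input $v-tJv$ has norm at most $16$ on $[0,1]$ and produces $y(1)=v$; hence $\|e^{tJ}\|\le32\gamma$. The input $e^{tJ}v$ produces $te^{tJ}v$; hence $\|e^{tJ}\|\le64\gamma^2/t$. The claim follows from these two bounds and the semigroup property.

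\section{Appendix: Universal approximation under crosstalk}
\label{app:threshold}

\begin{theorem}[\textbf{A crosstalk threshold and its cost}]
\label{thm:threshold}
There are absolute constants $C$ and $\delta_0>0$ such that the following holds for all $N\ge1$ and $\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{Threshold}. For every target~$(\ref{eq:target})$ and every $T>0$, some normalized CRN with at most $\exp(CN(T+\log(2/\varepsilon)))$ species executes the target on $[0,T]$ with accuracy $\varepsilon$ at crosstalk $\delta_0$.
\item[\textbf{\emph{(ii)}}] \textbf{Cost}. Let $\delta\in(0,1]$ and $T\ge C\delta^{-1}\log(CN/\delta)$. If a normalized CRN with $n$ species executes~$(\ref{eq:switches})$ on $[0,T]$ with accuracy $\varepsilon$ at crosstalk $\delta$, then $\log n\ge(\delta/C)N^{\delta/C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) Threshold}. Let $\rho>0$ be a sufficiently small absolute constant, and put $\eta=\rho^2$. The perturbed RREs of~(\ref{eq:relay}) are
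\begin{align*}
\ddt{y_a}=y_a\Bigl(1-\sum_bc_{ab}y_b\Bigr)+\eta\sum_{b:\,\sigma(b)=a}y_b+e_a(t).
\end{align*}
The CRN is normalized by setting $z=y/2$ and dividing the resulting rate coefficients by $16$. We work in the original variables. By~(\ref{eq:crosstalk}), for a small absolute $\delta_0$ we have $\|e\|\le\eta/4$ whenever $\|y\|\le4$. Differential inequalities below hold almost everywhere.

Start with concentration $1$ of a species $a_0$ and nothing else. Put $a_j=\sigma^j(a_0)$ and $a_{-1}=a_0$. Since $\sigma$ has no cycle of length two, $c_{ab}+c_{ba}\ge2$ for all $a,b$. The total $S=\|y\|$ thus obeys $\dot S\le(1+\eta)S-S^2+\eta$, so that $S\le2$ for all time.

\emph{Step 1: Following the orbit}. We construct times $0=t_0<t_1<\cdots$, with $3\le t_{j+1}-t_j\le19+1/\eta$, such that:
\begin{enumerate}
\item[(a)] at time $t_j$ we have $y_{a_j}\ge3/4$, and the species other than $a_{j-1},a_j$ have total concentration at most $\rho$;
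\item[(b)] on $[t_j,t_{j+1}]$, every most abundant species belongs to $\{a_{j-1},a_j,a_{j+1}\}$.
\end{enumerate}
Property (a) holds for $j=0$. Assume it for some $j$, and measure time from $t_j$. Let $u=y_{a_j}$ and $v=y_{a_{j+1}}$. Let $w$ be the total concentration of the species other than $a_j,a_{j+1}$, and let $R\le w$ be that of the species other than $a_{j-1},a_j,a_{j+1}$. Initially $v,R\le\rho$. The choice of $c_{ab}$ gives
\begin{gather*}
\dot u\ge u(1-u-4v-4R)-\eta,\qquad
v(1-v-4w)+\eta u-\eta/4\le\dot v\le v+3\eta,\\
\dot w\le(1-4u)w+3\eta,\qquad \dot R\le(1-4u)R+3\eta.
\end{gather*}

Consider first the phase before $v$ reaches $1/32$. While $u\ge2/3$, the last inequality keeps $R\le\rho$. While $R\le\rho$, the first gives $\dot u>0$ for $2/3\le u\le3/4$. Hence $u\ge3/4$ and $R\le\rho$ throughout the phase, and consequently $w\le2e^{-2t}+2\eta$.

Since $v\le2\rho e^t$, this phase lasts at least $\log(1/(64\rho))\ge3$. For $t\ge3$ within the phase, we have $w\le1/64$, and so $\dot v\ge\eta/2$. The phase therefore ends by time $3+1/\eta$. At its end, $w\le2(64\rho)^2+2\eta=O(\rho^2)$.

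During the next $16$ units of time, $\dot w\le w+3\eta$ keeps $w=O(\rho^2)$, and hence $w\le\rho$. Thus $\dot v\ge v/5$ while $1/32\le v\le3/4$. Since $5\log24<16$, the variable $v$ reaches $3/4$ within this period. We let $t_{j+1}$ be the first time it does so. Then (a) holds for $j+1$. In both phases $R\le\rho<1/32\le\max(u,v)$, which gives (b).

\emph{Step 2: Choosing the map}. Let $h=1/\lceil8e^T/\varepsilon\rceil$, and let $\mathcal{G}$ be the grid of spacing $h^2$ in $[0,1]^N$. For $x\in\R^N$, let $[x]\in\mathcal{G}$ be obtained by projecting onto the cube and rounding each coordinate. Put
\begin{align*}
V=\mathcal{G}\times\mathbb{Z}_3,\qquad \sigma(x,i)=([x+hF(x)],\,i+1).
\end{align*}
This map has no cycle of length one or two, and $|V|=3(h^{-2}+1)^N$ satisfies the stated bound. Encode $a$ by the initial species $a_0=([a],0)$. Decode a state as the grid point of a most abundant species.

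Let $E_j$ be the distance, in the maximum norm, between $\bar x(jh)$ and the grid point of $a_j$. Projection onto the cube is non-expansive. The Euler step and the rounding each add at most $h^2/2$. Thus $E_0\le h^2/2$ and $E_{j+1}\le(1+h)E_j+h^2$, which gives $E_j\le2he^{jh}$.

Let the clock take the value $jh$ at normalized time $16t_j$, and interpolate linearly. Then $\tau(t)\le t$, and the clock reaches $T$ in finite time. By (b) and $|F|_\infty\le1$, the decoding error until then is at most $2he^{T+h}+2h\le8he^T\le\varepsilon$.

\medskip
\textbf{(ii) Cost}. The $2^N$ corners of the cube are equilibria of~(\ref{eq:switches}), at mutual distance $1>2\varepsilon$. Since $\tau(t)\le t$, every execution lasts at least until time $T$. At that time, the decoder distinguishes trajectories that started from different corners. The CRN therefore stores $N$ bits for time $T$ at crosstalk $\delta$.

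If $\log n\ge N$, the claim is immediate. Otherwise $T\ge C\delta^{-1}\log(C\delta^{-1}\log n)$, and Theorem~\ref{thm:erasure}(ii) gives $N\le(C\delta^{-1}\log n)^{C/\delta}$, which is the claim.
\end{proof}

\end{document}
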